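\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\barZ}{\overline{\mathbf{Z}}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\defeq}{\triangleq}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{T-\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Collapse and Self-Annealing of the Multiplicative Update Algorithm for Regularized NMF with Scale-Invariant Divergences}
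\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiplicative update (MU) algorithm for nonnegative matrix factorization (NMF) is often stabilized by a constant in its denominators, which amounts to an $\ell_1$ penalty on both factors. Zhao and Tan studied this algorithm for a class of divergences containing the $\gamma$- and R\'enyi divergences. However, these two families are scale-invariant, so the penalized problem has no stationary point and the iterates collapse to zero. In this work, we determine what the algorithm computes as it collapses. Our main result shows that, from every positive initialization, each rank-one component of the $t$-th iterate converges after multiplication by $t^2$. The limit is a stationary point of the \emph{unregularized} problem, however large the regularization weights are. The penalty anneals itself at the universal rate $1/t$, which is slow enough for it to choose among factorizations that fit equally well. We prove that the stable limits are exactly the strict lexicographic local minimizers of the divergence and a normalized penalty. For a fixed product of the factors, the latter measures the R\'enyi entropy of the component masses.
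\end{abstract}

\section{Introduction}
Given a data matrix $\bV\in\bbR_{++}^{F\times N}$, nonnegative matrix factorization (NMF) looks for $\bW\in\bbR_+^{F\times K}$ and $\bH\in\bbR_+^{K\times N}$ that make a divergence $D(\bV\Vert\bW\bH)$ small. The multiplicative update (MU) algorithm~\cite{LS} does so by multiplying each entry by a power of the ratio between the negative and positive parts of its partial derivative. Yang and Oja~\cite{YO} derived such updates for a broad class of divergences. Zhao and Tan~\cite{ZT}, who call them $h$-divergences, added an elastic-net penalty with strictly positive $\ell_1$ weights. They identified these weights with the constants that implementations add to the denominators, and stated that the iterates approach the stationary set of the penalized problem.

Two of the families named in~\cite{ZT}, the $\gamma$- and R\'enyi divergences, do not change when $\bW\bH$ is multiplied by a positive number. For them, shrinking the factors always lowers the penalized objective, so its stationary set is empty. The algorithm is nevertheless well defined, and a user of a scale-invariant divergence only needs the factors up to scale. We therefore ask: \emph{do the rescaled iterates converge, which problem does their limit solve, and does the penalty leave any trace on it?}

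\subsection{Related Works}
For the $\gamma$- and R\'enyi divergences, the closest guarantee we know of is due to Takahashi, Katayama, Seki and Takeuchi~\cite{TKST}. They derive new updates from modified error functions, keep all entries above a positive floor, and show that subsequential limits are stationary for the resulting problem. Finesso and Spreij~\cite{FS} study the limits of the unpenalized Kullback--Leibler (KL) updates. It is known that $\ell_1$ penalties on both factors balance each component and act as a square-root penalty on its mass~\cite{PSB,CL}. Those results concern minimizers, which do not exist in our setting.

For gradient descent on a scale-invariant loss, weight decay acts as a growing step size~\cite{LA}. The MU algorithm behaves differently, because its steps scale with the iterate. In gradient flows, a small fixed weight decay produces a slow drift along a smooth manifold of minimizers~\cite{BPD}. Here the weights need not be small, and the critical set may be singular.

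The existence of a limiting direction is the subject of Thom's gradient conjecture, proved for analytic gradient flows by Kurdyka, Mostowski and Parusi\'nski~\cite{KMP}. See~\cite{JT,DJK} for flows that escape to infinity. We borrow the form of our control function from~\cite{KMP}. These theorems do not apply directly: our method is discrete and alternating, its metric degenerates on the boundary of the orthant, and the objective is singular at the limit point.

\subsection{Motivations and Main Contributions}
Our aim is to give a meaning to the output of the algorithm of~\cite{ZT} for scale-invariant divergences, without changing the algorithm. We make two contributions, each valid for all $F$, $N$ and $K$.

First, we prove that the whole rescaled sequence of components converges to a stationary point of the unregularized problem, and we find the exact rate of collapse (Theorem~\ref{thm:main}). We assume neither strict complementarity nor isolation of the limit, and entries or entire components may vanish.

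Second, we characterize the stable limits (Theorem~\ref{thm:stable}). Without a penalty, every positive factorization of an optimal product is a fixed point of the algorithm. With an $\ell_1$ penalty, however small, only strict local minimizers of an entropy can be stable. In particular, all but at most one of the basis vectors of a stable limit have exact zeros.

\subsection{Notations}
We write $\bZ=(\bW,\bH)$ and $\bX=\bW\bH$. The $k$-th column of $\bW$ is $\bw_k$, the $k$-th row of $\bH$ is $\bh_k$, and $\bw_k\bh_k$ is the $k$-th \emph{component}. The norm $\norm{\cdot}_1$ is entrywise. For nonnegative arrays, $\Hel(\mu,\omega)\defeq\norm{\sqrt\mu-\sqrt\omega}_2$. As in~\cite{ZT}, $h(\sigma,\vartheta)\defeq(\sigma^\vartheta-1)/\vartheta$ and $h(\sigma,0)\defeq\log\sigma$; this function is nondecreasing in $\vartheta$. Positive constants $c$ and $C$, and those in $O(\cdot)$, may change from line to line. They depend on the problem, on an upper bound $L$ for the initial objective value and on any reference values that have been fixed, but not otherwise on the run. Lemmas labeled `T' are in Appendix~\ref{app:tech}.

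\section{Problem Formulation}
\subsection{Definition of Scale-Invariant Divergences}
\begin{definition}[Power-mean divergences]\label{def:div}
Let $p<q$ with $q\ge0$, and let $\nu^-$ and $\nu^+$ be positive probability weights on the entries of an $F\times N$ matrix. Define
\begin{equation}
M_-(\bX)\defeq\Big(\sum_{ij}\nu^-_{ij}x_{ij}^p\Big)^{1/p},\qquad
M_+(\bX)\defeq\Big(\sum_{ij}\nu^+_{ij}x_{ij}^q\Big)^{1/q},\qquad
D(\bX)\defeq\log\frac{M_+(\bX)}{M_-(\bX)},
\end{equation}
where a mean of order zero is the weighted geometric mean. The domain of $D$ consists of the nonzero nonnegative matrices if $p>0$, and of the positive matrices if $p\le0$. We abbreviate $D(\bW\bH)$ to $D(\bZ)$.
\end{definition}

\begin{remark}[Scope]
Take $\nu^+$ uniform and ignore additive constants. The choice $(p,q)=(1-\alpha,1)$, $\nu^-_{ij}\propto v_{ij}^\alpha$ gives the R\'enyi divergence of any order $\alpha>0$ between the normalized matrices. The choice $(p,q)=(\gamma,\gamma+1)$, $\nu^-_{ij}\propto v_{ij}$ gives the $\gamma$-divergence for any $\gamma\ge-1$. The cases $\gamma=-1,0,1$ are the scale-invariant Itakura--Saito, normalized KL and log-cosine divergences.
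\end{remark}

\subsection{Optimization Problem}
For $\lambda_1,\widetilde\lambda_1>0$ and $\lambda_2,\widetilde\lambda_2\ge0$, the objective of~\cite{ZT} is
\begin{equation}
\ell(\bW,\bH)\defeq D(\bW\bH)+\lambda_1\norm{\bW}_1+\lambda_2\norm{\bW}_{\rm F}^2+\widetilde\lambda_1\norm{\bH}_1+\widetilde\lambda_2\norm{\bH}_{\rm F}^2 .
\end{equation}
A nonnegative pair is \emph{stationary} for an objective if all partial derivatives there are nonnegative, and those with respect to positive entries vanish.

\begin{remark}[Absence of stationary points]\label{rmk:empty}
At every point of its domain, the derivative of $\ell$ in the feasible direction $(-\bW,0)$ is at most $-\lambda_1\norm{\bW}_1<0$. Hence $\ell$ has no stationary point, and \cite[Theorem~1]{ZT} does not hold for these divergences. Its proof uses compact sublevel sets, whereas here the sublevel sets accumulate at the origin, where $D$ is undefined. This observation does not concern the separable divergences in~\cite{ZT}.
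\end{remark}

\section{Algorithms}
\subsection{Multiplicative Updates}
Fix $\vartheta_1\le\min\{p,0\}$ and $\vartheta_2\ge\max\{q,1\}$, with $\vartheta_2\ge2$ if $\lambda_2+\widetilde\lambda_2>0$. Put $\eta\defeq1/(\vartheta_2-\vartheta_1)\in(0,1]$. For these exponents the surrogate of~\cite{YO,ZT} majorizes $\ell$ (see Lemma~\ref{lem:mean}), and minimizing it gives
\begin{equation}\label{eq:MU}
w^{\rm new}_{ik}=w_{ik}\left(\frac{s^-_{ik}}{s^+_{ik}+2\lambda_2w_{ik}+\lambda_1}\right)^{\eta},\qquad
s^\pm_{ik}\defeq\frac{\partial\log M_\pm(\bW\bH)}{\partial w_{ik}} .
\end{equation}
One iteration applies~\eqref{eq:MU} to $\bW$ and then the transposed rule, with weights $\widetilde\lambda_1,\widetilde\lambda_2$, to $\bH$. A \emph{run} is the sequence $\bZ^t=(\bW^t,\bH^t)$ generated from an entrywise positive $\bZ^0$.

The substitution $(\bW,\bH)\mapsto(\lambda_1\bW,\widetilde\lambda_1\bH)$ turns a run into a run with unit $\ell_1$ weights and Tikhonov weights $\lambda_2/\lambda_1^2$ and $\widetilde\lambda_2/\widetilde\lambda_1^2$. Except in Section~\ref{sec:example} and the statement of Theorem~\ref{thm:main}, \emph{we therefore take $\lambda_1=\widetilde\lambda_1=1$}. Small weights then correspond to a small initial pair.

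\subsection{A Concrete Example}\label{sec:example}
Take the normalized KL divergence with $K=1$, $\eta=1$ and no Tikhonov terms. Then~\eqref{eq:MU} can be solved explicitly:
\[
w_i^t=\frac{\sum_j\nu^-_{ij}}{\norm{\bW^0}_1^{-1}+\lambda_1t},\qquad t\ge1 .
\]
The direction is the unregularized optimum, and the penalty $\lambda_1\norm{\bW^t}_1$ is asymptotic to $1/t$ whatever $\lambda_1$ is. For $K>1$, the difficulty is that a perturbation of size $1/t$ is not summable. It could keep the iterates moving forever through a continuum of equivalent factorizations.

\subsection{Separation of Scale from Shape}
Define
\[
a_k\defeq\norm{\bw_k}_1,\quad b_k\defeq\norm{\bh_k}_1,\quad A\defeq\norm{\bW}_1,\quad B\defeq\norm{\bH}_1,\quad P\defeq A+B,\quad \rho\defeq\sqrt{M_-(\bX)} .
\]
By Euler's identity, the arrays
\[
\Omega^\pm_{ijk}\defeq w_{ik}h_{kj}\,\frac{\partial\log M_\pm(\bX)}{\partial x_{ij}}
\]
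are probability distributions. They are unchanged when either factor is multiplied by a positive number, and their marginals are $\omega^\pm_{ik}\defeq w_{ik}s^\pm_{ik}$. We write $\Omega=(\Omega^-,\Omega^+)$. Put
\begin{equation}\label{eq:split}
\tau\defeq1+A+2\lambda_2\norm{\bW}_{\rm F}^2,\qquad
\mu_{ik}\defeq\frac{\omega^+_{ik}+w_{ik}+2\lambda_2w_{ik}^2}{\tau},\qquad
r_{ik}\defeq\frac{\omega^-_{ik}}{\mu_{ik}},\qquad w'_{ik}\defeq w_{ik}r_{ik}^\eta .
\end{equation}
Then $\mu$ is a probability distribution and $\bW^{\rm new}=\tau^{-\eta}\bW'$. The next proposition shows that the factor $\tau^{-\eta}$ accounts for the change of scale, up to a term controlled by the descent.

\begin{prop}\label{prop:half}
For every positive $\bZ$ with $\ell(\bZ)\le L$, there is $\delta\ge0$ such that $\bZ^{\rm new}=(\bW^{\rm new},\bH)$ satisfies
\begin{align}
\ell(\bZ)-\ell(\bZ^{\rm new})&\ge c\delta+\max\{cA^2,\ \eta A^2-CA^3\},\label{eq:H1}\\
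0\le2\log\frac{\rho(\bZ^{\rm new})}{\rho(\bZ)}+\eta\log\tau&\le\delta,\label{eq:H2}\\
\Hel(\omega^-,\mu)+\Hel\big(\Omega(\bZ),\Omega(\bZ^{\rm new})\big)&\le C\sqrt\delta .\label{eq:H3}
\end{align}
The transposed statement holds for the update of $\bH$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:half}.
\end{proof}

\begin{remark}[The coefficient $\eta$]
Along the scaling direction, the surrogate alone certifies a decrease of about $\eta A^2/2$. Our analysis needs the full amount $\eta A^2$ in~\eqref{eq:H1}, which cancels exactly against the change of scale in~\eqref{eq:H2}.
\end{remark}

\section{Convergence Analysis}
\subsection{Preliminaries}
\begin{definition}[Shapes]
A \emph{shape} is a nonnegative pair in the domain of $D$ with $\rho=1$ and $a_k=b_k$ for all $k$. The set of shapes is denoted by $\calS$. The shape $\barZ$ of a pair $\bZ$ is the unique element of $\calS$ with components $\bw_k\bh_k/\rho^2$. The \emph{normalized penalty} is $R(\bZ)\defeq\norm{\bZ}_1/\rho(\bZ)$.
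\end{definition}

In terms of the component masses $\pi_k\defeq a_kb_k/\norm{\bX}_1$, which sum to one,
\begin{equation}\label{eq:entropy}
\frac P\rho\ \ge\ R(\barZ)=2\sqrt{\frac{\norm{\bX}_1}{M_-(\bX)}}\ \sum_k\sqrt{\pi_k}\ \ge\ 2 .
\end{equation}
Thus, among factorizations of one matrix, $R(\barZ)$ is an increasing function of the R\'enyi entropy $2\log\sum_k\sqrt{\pi_k}$.

Let $\zeta\defeq\min\{p,1\}$ if $p>0$, and $\zeta\defeq1$ otherwise. We write $\nabla_\bu$ for the gradient in the coordinates $\bu=\bZ^{\zeta/4}$ (entrywise power) on the open orthant. Along a run, a subscript $t$ denotes evaluation at $\bZ^t$, except that $R_t\defeq R(\barZ^t)$. Let $\delta_t$ and $\widetilde\delta_t$ be given by Proposition~\ref{prop:half} for the two updates leading to $\bZ^{t+1}$, and set
\[
e_t\defeq\delta_t+\widetilde\delta_t+(A_t-B_t)^2,\qquad \Delta_t\defeq\sqrt{e_t}+P_t^{3/2}.
\]

\begin{prop}\label{prop:iter}
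Every run with $\ell_0\le L$ satisfies, for all $t$,
\begin{align}
\ell_t-\ell_{t+1}&\ge ce_t+\max\{cP_t^2,\ \tfrac\eta2P_t^2-CP_t^3\},\label{eq:E1}\\
\log(\rho_{t+1}/\rho_t)&=-\tfrac\eta2P_t+O(e_t+P_t^2),\label{eq:E2}\\
\Hel(\Omega_t,\Omega_{t+1})&\le C\sqrt{e_t},\label{eq:E3}\\
0\le P_t-\rho_tR_t&\le C\Delta_t\min\{1,\Delta_t/\rho_t\}^{\zeta/4},\label{eq:E4}\\
\norm{\nabla_\bu D(\barZ^t)+\rho_t\nabla_\bu R(\barZ^t)}&\le C\Delta_t,\qquad \norm{\nabla_\bu R(\barZ^t)}\le C.\label{eq:E5}
\end{align}
\end{prop}
\begin{proof}
See Appendix~\ref{app:iter}.
\end{proof}

\begin{prop}\label{prop:control}
Fix $L$ and $d\in\bbR$. There are $\beta\in(0,1)$ and $\epsilon_0>0$ with the following property. Along a run with $\ell_0\le L$, define
\[
G_t\defeq\frac{\ell_t-d}{\rho_t}+\rho_t^{\beta/2},\qquad \xi_t\defeq\frac{\sqrt{e_t}}{\rho_t}+\rho_t^{\beta/4},
\]
and call $t$ \emph{regular} if $e_t+P_t+|D_t-d|\le\epsilon_0$. At every regular $t$,
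\begin{align}
P_t\le C(\rho_t+\sqrt{e_t}),\qquad |D_t-d|&\le C(e_t+\rho_t^2)^{(1+\beta)/2},\label{eq:C1}\\
G_t-G_{t+1}&\ge c\rho_t\xi_t^2,\label{eq:C2}\\
|G_t-R_t|&\le C\xi_t\quad\text{if }\xi_t\le1.\label{eq:C3}
\end{align}
Moreover, for each $g\in\bbR$ there are $\kappa\in(0,1)$ and $\epsilon_g>0$ such that, at every regular $t$,
\begin{equation}\label{eq:C4}
|G_t-g|^\kappa\le C\xi_t\quad\text{if }|G_t-g|\le\epsilon_g .
\end{equation}
\end{prop}
\begin{proof}
See Appendix~\ref{app:control}.
\end{proof}

\subsection{Main Result}
\begin{theorem}\label{thm:main}
Let $D$ be as in Definition~\ref{def:div}, $\lambda_1,\widetilde\lambda_1>0$ and $\lambda_2,\widetilde\lambda_2\ge0$. Every run tends to the origin, and there is a pair $(\bW^*,\bH^*)$ with the following properties.
\begin{enumerate}
\item[(a)] For every $k$, $t^2\bw^t_k\bh^t_k\to\bw_k^*\bh_k^*$. If this limit is nonzero, then also $t\bw_k^t\to\bw_k^*$ and $t\bh_k^t\to\bh_k^*$.
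\item[(b)] $(\bW^*,\bH^*)$ is a stationary point of the unregularized problem $\min_{\bW,\bH\ge0}D(\bW\bH)$.
\item[(c)] $\lambda_1\norm{\bw^*_k}_1=\widetilde\lambda_1\norm{\bh^*_k}_1$ for every $k$, and
\[
\lambda_1\norm{\bW^*}_1=\widetilde\lambda_1\norm{\bH^*}_1=\frac1\eta,\qquad \ell(\bW^t,\bH^t)=D(\bW^*\bH^*)+\frac{2+o(1)}{\eta t}.
\]
\item[(d)] If $\bw_l^*$ and $\bh_k^*$ are entrywise positive, then components $k$ and $l$ have equal mass.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:level}, $\ell$ is bounded below. Hence~\eqref{eq:E1} shows that $\ell_t$ decreases to some $d$ and that $\sum_t(e_t+P_t^2)<\infty$. Thus $\bZ^t\to0$, $D_t\to d$, and all large $t$ are regular.

\emph{Step 1: the shapes converge.} Since $G_t\ge0$, \eqref{eq:C2} shows that $G_t$ eventually decreases strictly to some $g$. By concavity, \eqref{eq:C2} and~\eqref{eq:C4},
\[
(G_t-g)^{1-\kappa}-(G_{t+1}-g)^{1-\kappa}\ge(1-\kappa)\frac{G_t-G_{t+1}}{(G_t-g)^\kappa}\ge c\rho_t\xi_t .
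\]
Therefore, if all $t\ge T$ are regular and $G_T-g\le\epsilon_g$, then
\begin{equation}\label{eq:length}
\sum_{t\ge T}\big(\sqrt{e_t}+\rho_t^{1+\beta/4}\big)=\sum_{t\ge T}\rho_t\xi_t\le C(G_T-g)^{1-\kappa}.
\end{equation}
By~\eqref{eq:E3}, $\Omega_t$ converges. By Lemma~\ref{lem:level}, $\barZ^t$ converges to a shape $\bS$, and $D(\bS)=d$.

\emph{Step 2: the scale.} By~\eqref{eq:C1} and~\eqref{eq:length}, $\sum_t\Delta_t<\infty$. So~\eqref{eq:E2} and~\eqref{eq:E4} give $\log(\rho_{t+1}/\rho_t)=-\frac\eta2R_t\rho_t+\varepsilon_t$ with $\sum_t|\varepsilon_t|<\infty$. Put $\widetilde\rho_t\defeq\rho_t\exp(\sum_{n\ge t}\varepsilon_n)$. Then $\widetilde\rho_t/\rho_t\to1$ and
\[
\frac1{\widetilde\rho_{t+1}}-\frac1{\widetilde\rho_t}=\frac{\exp(\eta R_t\rho_t/2)-1}{\widetilde\rho_t}\longrightarrow\frac{\eta R(\bS)}2 .
\]
Hence $t\rho_t\to2/(\eta R(\bS))$. In particular $\sum_t\rho_t=\infty$, so~\eqref{eq:length} forces $\xi_t\to0$ along a subsequence. Along it, \eqref{eq:C1} gives $\Delta_t/\rho_t\to0$, and~\eqref{eq:C3} gives $g=R(\bS)$. Define $(\bW^*,\bH^*)\defeq2\bS/(\eta R(\bS))$. Part~(c) and the first claim of~(a) follow.

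\emph{Step 3: the individual factors.} Whenever $\omega^-_{ik}$ is bounded away from zero and $e_t$ is small, \eqref{eq:H3} gives $\log r_{ik}=O(\sqrt{e_t})$. By~\eqref{eq:split} and~\eqref{eq:E2}, we then have
\begin{equation}\label{eq:entry}
\log\frac{w^{t+1}_{ik}/\rho_{t+1}}{w^t_{ik}/\rho_t}=\eta\log r_{ik}+\frac\eta2(B_t-A_t)+O(e_t+P_t^2)=O(\sqrt{e_t}+P_t^2).
\end{equation}
If component $k$ of $\bS$ is nonzero, this applies for large $t$ to any $i$ with $w_{ik}^*>0$. So $w^t_{ik}/\rho_t$ has a positive limit. Since $\bw^t_k\bh^t_k/\rho_t^2$ converges, so do $\bh_k^t/\rho_t$ and $\bw_k^t/\rho_t$. Their limits have equal $\ell_1$ norms, because $P-\rho R(\barZ)=\sum_k(\sqrt{a_k}-\sqrt{b_k})^2$ is $o(\rho)$ along the subsequence of Step~2. This proves~(a).

\emph{Step 4: stationarity.} Let $\bX^\circ$ be the product of the factors of $\bS$, and let $k$ index a nonzero component. The ratio in~\eqref{eq:MU} equals $\rho s^-_{ik}/(\rho s^+_{ik}+O(\rho))$, where
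\begin{equation}\label{eq:ratio}
\rho s^\pm_{ik}=\sum_j\frac{\partial\log M_\pm}{\partial x_{ij}}\Big(\frac{\bX}{\rho^2}\Big)\frac{h_{kj}}\rho .
\end{equation}
Since $0<w_{ik}^t\to0$, this ratio cannot exceed one for all large $t$. The same reasoning applies to the update of $\bH$, because by Proposition~\ref{prop:half} the pairs $(\bW^{t+1},\bH^t)$ have the same limiting shape and asymptotic scale.

We first check that $D$ is continuously differentiable at $\bX^\circ$, relative to the orthant. This is clear if $p\ge1$, and follows from Lemma~\ref{lem:level} if $p\le0$. Let $0<p<1$ and suppose that $\bX^\circ$ has a zero entry. Since $\bX^\circ\ne0$, some zero entry $(i,j)$ lies in a nonzero column or a nonzero row, say a column. Choose $k$ with $h^*_{kj}>0$. Then $\rho s^-_{ik}\to\infty$ by~\eqref{eq:ratio}. As $q>p$, each term of $\rho s^+_{ik}$ is either bounded or negligible compared with the corresponding term of $\rho s^-_{ik}$. The ratio thus tends to infinity, a contradiction. So $\bX^\circ>0$ in this case.

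It follows that both quantities in~\eqref{eq:ratio} converge, and that $\rho s^+_{ik}-\rho s^-_{ik}\to\partial D(\bS)/\partial w_{ik}$. A negative limit would make the ratio exceed one eventually, so the limit is nonnegative. It is zero when $w^*_{ik}>0$, since $\omega^+_{ik}-\omega^-_{ik}\to0$ by~\eqref{eq:H3}. The same holds for $\bh_k$. For a zero component, both factors vanish, and so do the partial derivatives with respect to their entries. This proves~(b).

\emph{Step 5: equal masses.} Let $k\ne l$. At $\barZ^t$, move $\overline\bw_l$ in the direction $\overline\bw_k$ and $\overline\bh_k$ in the direction $-\overline\bh_l$. The product is unchanged, and $R$ has derivative $\norm{\overline\bw_k}_1-\norm{\overline\bh_l}_1$. The entries being moved stay away from zero, so this direction is bounded in the coordinates $\bu$. By~\eqref{eq:E5}, the derivative is $O(\Delta_t/\rho_t)$. Passing to the subsequence of Step~2 proves~(d).
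\end{proof}

\subsection{Characterization of the Stable Limits}
Theorem~\ref{thm:main}(d) shows that the penalty still restricts the limit. We now describe its effect on stability.

\begin{definition}[Stable shapes]\label{def:stable}
A shape $\bS$ is \emph{stable} if for every neighborhood $\calU$ of $\bS$ in $\calS$ there is $\epsilon>0$ such that every run with
\begin{equation}\label{eq:start}
\norm{\bZ^0/\rho_0-\bS}_1<\epsilon,\qquad\rho_0<\epsilon,\qquad D_0<D(\bS)+\epsilon\rho_0
\end{equation}
has $\barZ^t\in\calU$ for all $t$ and $\barZ^t\to\bS$.
\end{definition}
The conditions~\eqref{eq:start} describe a nonempty open set of initial points. They are close to $\bS$ up to scale, and fit the data nearly as well.

\begin{theorem}\label{thm:stable}
A shape $\bS$ is stable if and only if every shape $\bS'\ne\bS$ in some neighborhood of $\bS$ satisfies
\begin{equation}\label{eq:lex}
D(\bS')>D(\bS),\qquad\text{or}\qquad D(\bS')=D(\bS)\ \text{ and }\ R(\bS')>R(\bS).
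\end{equation}
If $\bS$ has no zero component, the same equivalence holds with the last condition in~\eqref{eq:start} omitted.
\end{theorem}

\begin{proof}
We use Proposition~\ref{prop:control} with $d=D(\bS)$, $g=R(\bS)$ and $L=d+1$.

\emph{Step 1: near a local minimizer of $D$, steps are short.} Rescaling one entry at a time shows that $\omega^+=\omega^-$ at such a shape $\bS$, for both factors. So $\norm{\omega^--\mu}_1\to0$ as $\barZ\to\bS$ and $A\to0$. By Lemma~\ref{lem:level}, $(w_{ik}h_{kj}/\rho^2)^{\vartheta_2}\le C\mu_{ik}$. Also $|r^\eta-1|^{\vartheta_2}\le|r^{\eta\vartheta_2}-1|\le|r-1|$. Hence
\[
|w'_{ik}-w_{ik}|\,h_{kj}/\rho^2\le C|\omega^-_{ik}-\mu_{ik}|^{1/\vartheta_2}.
\]
Applying this to both updates shows that $\barZ^{t+1}$ is arbitrarily close to $\bS$, provided that $\barZ^t$ is close enough to $\bS$ and $P_t$ is small enough.

\emph{Step 2: sufficiency.} We may assume that $\calU$ is compact and that~\eqref{eq:lex} holds on it. Then the sets
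\[
\calU_\sigma\defeq\{\bS'\in\calU:D(\bS')\le d+\sigma,\ R(\bS')\le g+\sigma\}
\]
shrink to $\{\bS\}$ as $\sigma\downarrow0$. For small $\sigma$, we claim that the conditions
\begin{equation}\label{eq:trap}
\barZ^t\in\calU,\qquad\ell_t\le d+\sigma,\qquad G_t\le g+\sigma
\end{equation}
pass from $t$ to $t+1$. Indeed, $D_t\ge d$ gives $P_t+|D_t-d|\le\sigma$ and $R_t\le P_t/\rho_t\le G_t$. So $\barZ^t\in\calU_\sigma$, and $\barZ^{t+1}\in\calU$ by Step~1. Then $\ell_{t+1}\ge d$, and $e_t\le C\sigma$ by~\eqref{eq:E1}. Thus $t$ is regular and $G_{t+1}\le G_t$, which proves the claim.

Fix such a $\sigma\le\epsilon_g$. For small $\epsilon$, \eqref{eq:start} implies~\eqref{eq:trap} at $t=0$. By~\eqref{eq:C1}, $D_t\to d$. The proof of Theorem~\ref{thm:main} now gives a limit shape $\bS'\in\calU$ with $D(\bS')=d$, $G_t\downarrow R(\bS')$ and $\liminf\xi_t=0$. By~\eqref{eq:lex}, $g\le R(\bS')\le G_t\le g+\sigma$, so~\eqref{eq:C4} yields $R(\bS')=g$. Hence $\bS'=\bS$.

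\emph{Step 3: necessity.} Let $\bS$ be stable, and let $\bS'$ be a shape within distance $\epsilon/2$ of $\bS$ with $D(\bS')\le d$. For small $\rho_0$, start from $\bZ^0=\rho_0\bZ'$, where $\bZ'$ is positive, $\rho(\bZ')=1$, $\norm{\bZ'-\bS'}_1\le\rho_0$ and $D(\bZ')\le D(\bS')+\rho_0^2$. This run satisfies~\eqref{eq:start}, so $\ell_t\downarrow d$. Letting $\rho_0\to0$ in $\ell_0\ge d$ shows that $D(\bS')=d$. Thus $\bS$ is a local minimizer of $D$.

Now choose $\calU$ so that $D\ge d$ on it, take the corresponding $\epsilon$, and suppose in addition that $R(\bS')\le g$. Along the run, $P_t$, $D_t-d$ and $e_t$ are $O(\ell_0-d)=O(\rho_0)$, so every $t$ is regular. Moreover, $G_t\downarrow g$, and $G_0\le g+o(1)$ as $\rho_0\to0$. By~\eqref{eq:length} with $T=0$ and by~\eqref{eq:E3}, $\Hel(\Omega(\bZ'),\Omega(\bS))\to0$. Hence $\bS'=\bS$, which proves~\eqref{eq:lex}.

\emph{Step 4: no zero component.} Assume~\eqref{eq:lex}, and take $\epsilon$ from Step~2, reduced so that Step~1 and~\eqref{eq:entry} apply under the first two conditions in~\eqref{eq:start}. Start a run that satisfies these two conditions with a much smaller $\epsilon'$. Consider the initial stretch of times at which $\bZ^t$ satisfies them with $\epsilon$, but $D_t-d\ge\epsilon\rho_t$.

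On this stretch, $\ell_{t+1}\ge d$ and $P_t\le C\rho_t$. Both $\rho_t$ and $\rho_{t+1}$ are at most $\ell_0-d$, which tends to zero with $\epsilon'$. So~\eqref{eq:C1} gives $e_t\ge\rho_t^2$ and $\ell_t-d\le C_\epsilon e_t^{(1+\beta)/2}$. By~\eqref{eq:E1} and the concavity argument used for~\eqref{eq:length}, the sums over the stretch satisfy
\[
\sum\rho_t\le\sum\sqrt{e_t}\le C_\epsilon(\ell_0-d)^{\beta/(1+\beta)} .
\]
The stretch is finite, since $\sum_{t\ge0}\rho_t=\infty$. Near $\bS$, the pair $\bZ/\rho$ is a continuous function of $\Omega$ and of one entry $w_{ik}/\rho$ per component, chosen to be positive at $\bS$. By~\eqref{eq:E3} and~\eqref{eq:entry}, it therefore stays within $\epsilon/2$ of $\bS$ if $\epsilon'$ is small. So the stretch ends at an iterate satisfying all of~\eqref{eq:start}, and Step~2 applies from there.
\end{proof}

\begin{remark}[Sparsity without bias]
The nonzero basis vectors of a stable shape have pairwise different supports, so at most one of them is free of zeros. To see this, suppose that $\bw_k$ and $\bw_l$ have the same nonempty support and $a_k\ge a_l$. For small $x>0$, replace $(\bw_l,\bh_k)$ by $(\bw_l-x\bw_k,\bh_k+x\bh_l)$. This preserves the product and changes the masses. It does not increase $R$, even after rebalancing, which contradicts~\eqref{eq:lex}. The same exchange is used for Shannon entropy in~\cite[Lemma~2]{KLE}.

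As an example of stability, let $\bV$ have rank one and let $D$ be a $\gamma$- or R\'enyi divergence. By~\eqref{eq:entropy}, the exact factorization with a single nonzero component is stable for every $K$.
\end{remark}

\section{Conclusion and Future Work}
For scale-invariant divergences, the regularized MU algorithm behaves as a continuation method that generates its own schedule. Its factors collapse, its rescaled components converge to a stationary point of the unregularized problem, and the vanishing penalty decides which of these points are stable.

Several questions remain. We have not shown that almost every initialization leads to a local minimizer in the lexicographic order. For a component whose limit is zero, Theorem~\ref{thm:main}(a) concerns only the product of its two factors. Finally, our proofs do not cover data with zero entries, or $\gamma<-1$, where the set of shapes below a given level need not be compact.

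\appendices
\section{Proof of Proposition~\ref{prop:half}}\label{app:half}
Since $D$ is bounded below, $A$ and $\tau$ are bounded in terms of $L$. Let $\phi(\bW)\defeq\norm{\bW}_1+\lambda_2\norm{\bW}_{\rm F}^2$ and $\Lambda_\pm\defeq\log(M_\pm(\bW'\bH)/M_\pm(\bW\bH))$. Define
\[
\delta\defeq\tau\Lambda_--\big[\Lambda_++\phi(\bW')-\phi(\bW)\big].
\]
We have $h(r^\eta,\vartheta)=\eta h(r,\eta\vartheta)$ and $-1\le\eta\vartheta_1<\eta\vartheta_2\le1$. Lemma~\ref{lem:mean} and the monotonicity of $h$ give, with sums over $(i,k)$,
\begin{align*}
\Lambda_++\phi(\bW')-\phi(\bW)&\le\tau\sum\mu\,h(r^\eta,\vartheta_2)\le\tau\eta\sum\mu\,(r-1)=0,\\
\Lambda_-&\ge\sum\omega^-h(r^\eta,\vartheta_1)\ge\eta\sum\omega^-(1-1/r)=0 .
\end{align*}
Hence $0\le\Lambda_-\le\delta/\tau$, which proves~\eqref{eq:H2}. The same two lines give $\delta\ge\sum\mu\,\psi(r)$, where $\psi(r)\defeq rh(r^\eta,\vartheta_1)-h(r^\eta,\vartheta_2)$. Since $\psi(1)=\psi'(1)=0$ and $\psi''(r)=\eta r^{\eta\vartheta_1-1}>0$, we have $\psi(r)\ge c(\sqrt r-1)^2$ for all $r>0$. Thus $\Hel(\omega^-,\mu)^2\le C\delta$.

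Next, $\ell(\bW,\bH)-\ell(\bW',\bH)=\delta-(\tau-1)\Lambda_-\ge\delta/\tau$. Multiplying $\bW'$ by $\tau^{-\eta}$ preserves $D$ and lowers $\phi$ by at least $(1-\tau^{-\eta})\norm{\bW'}_1$. Since $w\le\tau\mu$, the Cauchy--Schwarz inequality gives
\[
\norm{\bW'}_1\ge A-\sum w(1-r)_+\ge A-2\sum w|1-\sqrt r|\ge A-C\sqrt{A\delta}.
\]
Also, $1-\tau^{-\eta}$ equals $\eta A+O(A^2)$ and is at least $cA$. The total decrease is therefore at least
\[
\delta/\tau+\eta A^2-CA^3-CA^{3/2}\sqrt\delta\ \ge\ c\delta+\eta A^2-CA^3 .
\]
It is also at least $c(\delta+A^2)$, because either $\norm{\bW'}_1\ge A/2$ or $\delta\ge cA$. This proves~\eqref{eq:H1}.

It remains to compare $\Omega(\bZ)$ with $\Omega(\bW',\bH)=\Omega(\bZ^{\rm new})$.

\emph{Case $p>0$.} Let $Q$ and $Q'$ be the two values of $\Omega^-$. Their $(i,j)$-marginals and conditionals satisfy
\[
\frac{Q'_{ij}}{Q_{ij}}=\Big(\frac{x'_{ij}}{x_{ij}}\Big)^p\exp(-p\Lambda_-),\qquad \frac{Q'_{k|ij}}{Q_{k|ij}}=r_{ik}^\eta\,\frac{x_{ij}}{x'_{ij}} .
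\]
Taking logarithms and averaging under $Q$, as in the analysis of the EM algorithm, gives
\[
\Lambda_-=\eta\KL(\omega^-\Vert\mu)+\frac1p\KL\big((Q_{ij})\Vert(Q'_{ij})\big)+\sum_{ij}Q_{ij}\KL(Q_{\cdot|ij}\Vert Q'_{\cdot|ij}).
\]
Hence $\Hel(Q,Q')^2\le\KL(Q\Vert Q')\le\max\{p,1\}\delta$. The array $\sqrt{\Omega^+}$ is obtained from $\sqrt{\Omega^-}$ by mapping each block $\mathbf v=(\sqrt{Q_{ijk}})_k$ to a fixed positive multiple of $\norm{\mathbf v}_2^{(q-p)/p}\mathbf v$ and then normalizing. This map is Lipschitz on the unit sphere, so~\eqref{eq:H3} follows.

\emph{Case $p\le0$.} By Lemma~\ref{lem:level}, the entries of $\bW\bH$ are comparable with one another, and so are those of $\bW'\bH$. Hence $w_{ik}b_k/\norm{\bX}_1\le C\omega^+_{ik}\le C\mu_{ik}$, and
\[
\frac1{\norm{\bX}_1}\sum_{ijk}\Big(\sqrt{w'_{ik}h_{kj}}-\sqrt{w_{ik}h_{kj}}\Big)^2\le C\sum\mu(\sqrt r-1)^2\le C\delta .
\]
The map $(\sqrt{w_{ik}h_{kj}})_{ijk}\mapsto\sqrt\Omega$ is homogeneous of degree zero, and smooth where all $x_{ij}>0$. It is therefore Lipschitz on the compact set of unit vectors with $\max x_{ij}\le C\min x_{ij}$. This gives~\eqref{eq:H3}.

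\section{Proof of Proposition~\ref{prop:iter}}\label{app:iter}
Applying Proposition~\ref{prop:half} to both updates, and using $2(A^2+B^2)=P^2+(A-B)^2$, gives \eqref{eq:E1}--\eqref{eq:E3}.

For the rest, we drop the index $t$. Let $z$ be an entry of $\bw_k$ or $\bh_k$, and let $\bar z$ be the corresponding entry of $\barZ$. Put $\chi_k\defeq\sqrt{a_kb_k}/\rho\le C$ and $\theta\defeq\bar z/\chi_k\le1$, so that $z$ equals $\theta a_k$ or $\theta b_k$. Let $\omega^\pm=z\,\partial_z\log M_\pm$, $\mu$ and $\tau$ be the quantities in~\eqref{eq:split} for this entry and its factor, all evaluated at $\bZ^t$. By Lemma~\ref{lem:level}, $\omega^\pm\le C\bar z^\zeta$.

We have $|\sqrt\mu-\sqrt{\omega^-}|\le C\sqrt e$. For $\bW$ this is~\eqref{eq:H3}. For $\bH$, \eqref{eq:H3} gives the bound at $(\bW^{t+1},\bH^t)$. It transfers to $\bZ^t$ by the triangle inequality. Indeed, $\Omega$ moves by $O(\sqrt e)$ between these two points, $\bH$ does not move, and $\Hel$ is not increased by marginalizing or by adding one nonnegative array to both arguments.

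Define
\[
f\defeq\omega^++z-(1+P/2)\,\omega^-=\tau(\mu-\omega^-)+(\tau-1-P/2)\,\omega^-+O(z^2).
\]
Since $|\tau-1-P/2|\le|A-B|/2+CP^2$ and $z^2\le z^{1/2}P^{3/2}$, we obtain
\begin{equation}\label{eq:f}
|f|\le C\Delta(\bar z^{\zeta/2}+z^{1/2})\le C\Delta\,\theta^{\zeta/2}m_k,\qquad m_k\defeq\chi_k^{\zeta/2}+P^{1/2}\le C.
\end{equation}
The sum of $\omega^\pm$ over the entries of $\bw_k$ equals its sum over those of $\bh_k$. So the two corresponding sums of $f$ differ by exactly $a_k-b_k$, and
\begin{equation}\label{eq:balance}
|a_k-b_k|\le C\Delta m_k .
\end{equation}

Now $P-\rho R=\sum_k(\sqrt{a_k}-\sqrt{b_k})^2$, and the $k$-th term is at most
\[
\min\Big\{|a_k-b_k|,\ \frac{(a_k-b_k)^2}{4\rho\chi_k}\Big\}\le C\Delta\min\Big\{m_k,\frac x{\chi_k}\Big\},\qquad x\defeq\frac\Delta\rho\ge P^{1/2}.
\]
The last minimum is always bounded. If $x\le1$, it is at most $2x^{\zeta/4}$: use its second argument when $\chi_k\ge\sqrt x$, and its first otherwise. This proves~\eqref{eq:E4}.

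At $\barZ$ we have $\bar z\,\partial_zR=\bar z-R\omega^-/2=O(\bar z^\zeta)$. Treating $\rho$ as a constant, put
\[
\bar f\defeq\bar z\,\partial_z(D+\rho R)(\barZ)=f+(\rho\bar z-z)+(P-\rho R)\,\omega^-/2 .
\]
Since $|\rho\bar z-z|\le\theta|a_k-b_k|$, \eqref{eq:E4}, \eqref{eq:f} and~\eqref{eq:balance} give $|\bar f|\le C\Delta\theta^{\zeta/2}m_k$. If $\chi_k^\zeta\ge P^2$, then $m_k\le C\chi_k^{\zeta/4}$, so $|\bar f|\le C\Delta\bar z^{\zeta/4}$. Otherwise $\bar z^{3\zeta/4}\le P^{3/2}\le\Delta$, and the direct bound $|\bar f|\le C\bar z^\zeta$ gives the same conclusion. As $\partial_u=(4/\zeta)\,\bar z^{1-\zeta/4}\partial_z$ at $\barZ$, this proves~\eqref{eq:E5}.

\section{Proof of Proposition~\ref{prop:control}}\label{app:control}
In the coordinates $\bu$, all the shapes $\barZ^t$ lie in a bounded open set
\[
U\defeq\{\bu>0:\ \norm{\bu}<C,\ M_->1/2,\ D<L+1\}.
\]
On $U$, the ratio $M_+/M_-$ stays in a compact subinterval of $(0,\infty)$. So $D$ and $R$ are built from arithmetic operations, real powers and a restricted logarithm, and Lemma~\ref{lem:KL} applies to them.

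Let $t$ be regular, with $\epsilon_0$ small, and put $v\defeq(e_t+\rho_t^2)^{1/2}$. By~\eqref{eq:E4}, $P_t\le C(\rho_t+\sqrt{e_t}+P_t^{3/2})$, so $P_t\le Cv$. By~\eqref{eq:E5}, $\norm{\nabla_\bu D(\barZ^t)}\le Cv$. Lemma~\ref{lem:KL} then gives $|D_t-d|\le Cv^{1+\beta}$ for some $\beta\in(0,1)$. This is~\eqref{eq:C1}.

Let $E_t\defeq(\ell_t-d)/\rho_t$. We have $\ell_t-d=P_t+O(v^{1+\beta})$ and, by~\eqref{eq:E2}, $1-\rho_{t+1}/\rho_t=\frac\eta2P_t+O(v^2)$. Using~\eqref{eq:E1},
\begin{align*}
\rho_{t+1}(E_{t+1}-E_t)&=(\ell_{t+1}-\ell_t)+(\ell_t-d)(1-\rho_{t+1}/\rho_t)\\
&\le-ce_t-\tfrac\eta2P_t^2+\tfrac\eta2P_t^2+Cv^{2+\beta}\ \le\ -\tfrac c2e_t+C\rho_t^{2+\beta}.
\end{align*}
Concavity, \eqref{eq:E2} and $P_t\ge2\rho_t$ also give $\rho_{t+1}^{\beta/2}-\rho_t^{\beta/2}\le-c\rho_t^{1+\beta/2}+Ce_t$. Since $\rho_{t+1}/\rho_t\in[1/2,2]$ and $\rho_t$ is small, these two bounds yield $G_t-G_{t+1}\ge c(e_t/\rho_t+\rho_t^{1+\beta/2})$. This proves~\eqref{eq:C2}.

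Finally, define on $U\times(0,1)$
\[
\Phi(\bu,\sigma)\defeq(D(\bu)-d)\,\sigma^{-4/\beta}+R(\bu),
\]
and let $\Phi_t$ be its value at the point given by $\barZ^t$ and $\sigma=\rho_t^{\beta/4}$. Suppose that $\xi_t\le1$. Then $e_t\le\rho_t^2$, and hence
\[
P_t\le C\rho_t,\qquad \Delta_t/\rho_t\le C\xi_t,\qquad |D_t-d|\le C\rho_t^{1+\beta}.
\]
It follows that $|\Phi_t-R_t|\le C\rho_t^\beta$ and $|\partial_\sigma\Phi|\le C\rho_t^{3\beta/4}$. Together with~\eqref{eq:E5} and~\eqref{eq:E4}, we obtain at this point
\[
\norm{\nabla\Phi}\le C\xi_t,\qquad |G_t-\Phi_t|\le\frac{P_t-\rho_tR_t+CP_t^2}{\rho_t}+\rho_t^{\beta/2}\le C\xi_t^{1+\zeta/4}.
\]
This proves~\eqref{eq:C3}. If $\xi_t$ and $|G_t-g|$ are small, then so is $|\Phi_t-g|$, and Lemma~\ref{lem:KL} gives $|\Phi_t-g|^\kappa\le C\xi_t$. Increasing $\kappa<1$ so that $\kappa(1+\zeta/4)\ge1$ yields~\eqref{eq:C4}. If $\xi_t$ is not small, \eqref{eq:C4} holds after enlarging $C$.

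\section{Technical Lemmas}\label{app:tech}
Lemma~\ref{lem:mean} is the majorization of~\cite{YO} in our notation. Lemma~\ref{lem:KL} is \cite[Theorem~1]{Kur}, applied to $\pm(\Phi-g)$ on the sets where these are positive. Its power form follows from the polynomial boundedness of the o-minimal structure $\bbR_{\rm an}^{\bbR}$~\cite{Mil}.

\begin{lemma}[Sublevel sets]\label{lem:level}
The function $D$ is bounded below. On $\{D\le L\}$ we have $c\max x_{ij}\le M_-(\bX)\le\max x_{ij}$, and also $\max x_{ij}\le C\min x_{ij}$ if $p\le0$. The set $\calS\cap\{D\le L\}$ is compact. On this set, $\Omega$ extends to a continuous injection, and
\[
\Omega^\pm_{ijk}\le C(w_{ik}h_{kj})^\zeta,\qquad \Omega^+_{ijk}\ge c(w_{ik}h_{kj})^{\max\{q,1\}} .
\]
\end{lemma}
\begin{proof}
A power mean of positive order is comparable with $\max x_{ij}$, and one of negative order with $\min x_{ij}$. This gives the first two assertions if $p>0$. Let $J\defeq\max x_{ij}/\min x_{ij}$, and let $\nu_0$ be the least weight. A geometric mean lies between $J^{\nu_0}\min x_{ij}$ and $J^{-\nu_0}\max x_{ij}$. If $p\le0\le q$, at most one order is zero, so $D\ge\nu_0\log J-C$, and the two assertions follow again.

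Compactness follows because $\sum_ka_k^2=\norm{\bX}_1\le C$ for a shape. The bounds on $\Omega$ follow from $\Omega^-_{ijk}=\nu^-_{ij}x_{ij}^{p-1}w_{ik}h_{kj}/M_-^p$, its analogue for $\Omega^+$, and $w_{ik}h_{kj}\le x_{ij}\le C$. When $p\le0$ we also use $x_{ij}\ge c$. The upper bound gives continuity where $x_{ij}=0$.

For injectivity, use a mean of nonzero order. The $(i,j)$-marginal of its array determines $\bX$, since $M_-(\bX)=1$. The conditionals then determine the components, and these determine the shape.
\end{proof}

\begin{lemma}[Majorization of power means]\label{lem:mean}
Let $\bZ$ be positive, and let $w'_{ik}=y_{ik}w_{ik}$ with $y_{ik}>0$. Then
\[
\log\frac{M_+(\bW'\bH)}{M_+(\bW\bH)}\le\sum_{ik}\omega^+_{ik}h(y_{ik},\vartheta_2),\qquad
\log\frac{M_-(\bW'\bH)}{M_-(\bW\bH)}\ge\sum_{ik}\omega^-_{ik}h(y_{ik},\vartheta_1).
\]
\end{lemma}
\begin{proof}
The first ratio is the mean of order $q$ of $x'_{ij}/x_{ij}$ under the $(i,j)$-marginal of $\Omega^+$. In turn, $x'_{ij}/x_{ij}$ is the conditional arithmetic mean of $y_{ik}$. Power means increase with their order, so the ratio is at most $(\sum\omega^+y^{\vartheta_2})^{1/\vartheta_2}$. Likewise, the second ratio is at least the mean of order $\vartheta_1\le0$ of $y$ under $\omega^-$. Both claims now follow from $\log x\le x-1$.
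\end{proof}

\begin{lemma}[Kurdyka--\L ojasiewicz inequality]\label{lem:KL}
Let $\Phi$ be a $C^1$ function on a bounded open subset of $\bbR^n$, definable in the real field with restricted analytic functions and all real powers. For each $g\in\bbR$, there are $\kappa\in(1/2,1)$ and $C,\epsilon>0$ such that $|\Phi-g|^\kappa\le C\norm{\nabla\Phi}$ wherever $|\Phi-g|\le\epsilon$. No extension of $\Phi$ to the boundary is required.
\end{lemma}

\begin{thebibliography}{99}
\bibitem{LS} D.~D. Lee and H.~S. Seung, ``Algorithms for non-negative matrix factorization,'' in \emph{Proc. NIPS}, 2000.
\bibitem{YO} Z.~Yang and E.~Oja, ``Unified development of multiplicative algorithms for linear and quadratic nonnegative matrix factorization,'' \emph{IEEE Trans. Neural Netw.}, vol.~22, 2011.
\bibitem{ZT} R.~Zhao and V.~Y.~F. Tan, ``A unified convergence analysis of the multiplicative update algorithm for regularized nonnegative matrix factorization,'' arXiv:1609.00951.
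\bibitem{TKST} N.~Takahashi, J.~Katayama, M.~Seki, and J.~Takeuchi, ``A unified global convergence analysis of multiplicative update rules for nonnegative matrix factorization,'' \emph{Comput. Optim. Appl.}, vol.~71, 2018.
\bibitem{FS} L.~Finesso and P.~Spreij, ``Nonnegative matrix factorization and I-divergence alternating minimization,'' \emph{Linear Algebra Appl.}, vol.~416, 2006.
\bibitem{PSB} E.~E. Papalexakis, N.~D. Sidiropoulos, and R.~Bro, ``From $K$-means to higher-way co-clustering: Multilinear decomposition with sparse latent factors,'' \emph{IEEE Trans. Signal Process.}, vol.~61, 2013.
\bibitem{CL} J.~E. Cohen and V.~Leplat, ``Efficient algorithms for regularized nonnegative scale-invariant low-rank approximation models,'' arXiv:2403.18517.
\bibitem{LA} Z.~Li and S.~Arora, ``An exponential learning rate schedule for deep learning,'' in \emph{Proc. ICLR}, 2020.
\bibitem{BPD} E.~Boursier, S.~Pesme, and R.-A. Dragomir, ``A theoretical framework for grokking: Interpolation followed by Riemannian norm minimisation,'' preprint, 2025.
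\bibitem{KMP} K.~Kurdyka, T.~Mostowski, and A.~Parusi\'nski, ``Proof of the gradient conjecture of R.~Thom,'' \emph{Ann. of Math.}, vol.~152, 2000.
\bibitem{JT} Z.~Ji and M.~Telgarsky, ``Directional convergence and alignment in deep learning,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{DJK} T.~Do, A.~Jentzen, and B.~Kuckuck, ``On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials,'' arXiv:2610.29211.
\bibitem{KLE} G.~R. Kumar, C.~T. Li, and A.~El~Gamal, ``Exact common information,'' arXiv:1402.0062.
\bibitem{Kur} K.~Kurdyka, ``On gradients of functions definable in o-minimal structures,'' \emph{Ann. Inst. Fourier}, vol.~48, 1998.
\bibitem{Mil} C.~Miller, ``Expansions of the real field with power functions,'' \emph{Ann. Pure Appl. Logic}, vol.~68, 1994.
\end{thebibliography}

\end{document}
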